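\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\numberwithin{equation}{section}

\title[The number of equilibria in a mean-field oligopoly]{A lower bound on the number of equilibria in a mean-field oligopoly with strategic complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many equilibria there are in the investment game of Dianetti, Federico, Ferrari and Floccari with geometric dynamics, unit initial capacity and inverse demand $D(\gamma m)^\xi x^{-\zeta}$, where $m$ is mean production. Fix the horizon and the volatility, and let the investment cap exceed a threshold that does not depend on $D,\gamma,\xi$. We prove that there are at least $c\sqrt{\xi/(\theta-\log\theta)}-C$ equilibria, where $\theta=(1-\zeta)D\gamma^\xi$ measures the initial price. Hence, at a fixed initial price, the number of equilibria grows at least like the square root of the strength parameter $\xi$. The equilibria we construct are boom--bust cycles with a prescribed number of turning points. They are pairwise unordered, and unstable under best-response iteration and fictitious play. For small volatility, the lower bound also holds when $m$ is the geometric mean.
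\end{abstract}

\maketitle

\noindent\textbf{Keywords}: mean-field games; strategic complementarity; number of equilibria; endogenous cycles; rotation number.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 49N80, 93E20, 34B15.

\smallskip
\noindent\textbf{JEL subject classification}: C62, C73, E32, L11.

\section{Introduction}

We study how the number of equilibria of a large oligopoly depends on the strength of the complementarity among its goods. The model is a benchmark mean-field game (MFG) of Dianetti, Federico, Ferrari and Floccari \cite{DFFF}. Firms invest, up to a cap $\bar a$, in a capacity that depreciates and receives proportional shocks. A firm of capacity $x$ sells at the price $D(\gamma m)^\xi x^{-\zeta}$, where $m$ is average production and $\xi$ is the \emph{strength parameter}.

Lattice methods give a minimal and a maximal equilibrium in games of this kind, but say little about what lies in between. The simulations in \cite{DFFF}, run with $\gamma=1.2$ and unit initial capacity, find two equilibria for intermediate $\xi$ and only one for small or large $\xi$. The authors suggest that a strong interaction forces uniqueness by making the best response steep. In that experiment, however, raising $\xi$ also raises the initial price $D\gamma^\xi$ exponentially. This leads to our question: \emph{how many equilibria are there when the interaction becomes strong and the initial price stays fixed?}

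Our main result is that, if the cap is above a threshold independent of $\xi$, there are at least a constant times $\sqrt\xi$ of them for large $\xi$. More precisely, for each integer $k$ between a constant and a multiple of $\sqrt\xi$, there are two equilibria whose mean production has exactly $k$ turning points. The horizon and the volatility are arbitrary and fixed. Thus strong interaction alone does not restore uniqueness. The bound is also explicit in the initial price. It shows that, for $\gamma$ slightly above one, some intermediate value of $\xi$ produces at least of the order of $(\log\gamma)^{-1/2}$ equilibria.

We then describe these equilibria. Their log-price swings by an amount of order $\xi/k^2$, the largest order possible for that many swings. No two of them are ordered. Each is unstable under both algorithms of \cite{DFFF}, so one should not expect simulations based on those algorithms to display them.

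\subsection{Related literature on MFGs}
MFGs originate in \cite{HMC,LL}, and the lattice approach is developed in \cite{DFFN}. Examples of diffusive games with at least two solutions are given in \cite{BF}. Uniqueness under anti-monotonicity conditions, which motivates the suggestion in \cite{DFFF}, is the subject of \cite{MZ}.

The closest counting result is that of Bayraktar and Zhang \cite{BZ}, for the two-state game of Hajek and Livesay \cite{HL}. There the equilibria solve an autonomous planar ODE, and backward shooting shows that their number can grow without bound with the horizon. We borrow from that work the idea of indexing equilibria by their oscillations. In economics, spirals in a planar phase portrait are a classical source of multiple perfect-foresight paths \cite{Kr,Ma}.

For diffusive games, Cirant \cite{Ci} constructs branches of solutions that bifurcate from an explicit constant solution at a sequence of horizons. He proves that they oscillate near the bifurcation points, and observes numerically that the number of oscillations persists along a branch. Continua of equilibria occur in examples tuned to a resonance of the mean, such as \cite[Appendix A.2]{BDH}.

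Our proof uses no explicit solution, no symmetry, no potential structure and no closed equation for the mean. We know of no earlier lower bound, diverging with the coupling strength at a fixed horizon, for a diffusive MFG without such structure. Rotation numbers and energy estimates are standard tools for nonlinear boundary value problems (see, e.g., \cite{CMZ}). The new step is Lemma \ref{lem:red}, which makes them available for the full stochastic game, including the free boundary created by the cap.

\subsection{Organization of the paper}
Section \ref{sec:model} contains the model and the results. Section \ref{sec:osc} states the two lemmas behind them, and Section \ref{sec:concl} discusses what remains open. The proofs are collected in Appendix \ref{app}.

\section{The mean-field game model and its equilibria}\label{sec:model}

\subsection{Model formulation}
We work with \cite[Example 2.7]{DFFF}. Fix $\rho,\delta,\sigma,T>0$ and $\zeta\in(0,1)$. We call these five numbers \emph{the data}. The remaining parameters are $\bar a,D,\gamma,\xi>0$.

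Let $W$ be a Brownian motion. An investment plan is a progressively measurable process $\alpha$ with values in $[0,\bar a]$, and production follows
\[
dX_t=(\alpha_t-\delta X_t)\,dt+\sigma X_t\,dW_t,\qquad X_0=1 .
\]
Any deterministic $X_0=x_0>0$ reduces to this case on replacing $(\bar a,D,\gamma)$ by $(\bar a/x_0,Dx_0^{-1-\zeta},\gamma x_0)$.

A positive continuous path $m$ of mean production determines the \emph{price level}
\[
f_t=\theta\, m_t^{\xi},\qquad \theta:=(1-\zeta)D\gamma^\xi ,
\]
so that $D(\gamma m_t)^\xi x^{-\zeta}=f_tx^{-\zeta}/(1-\zeta)$. Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. The firm maximizes
\[
J(\alpha,f)=\E\bigg[\int_{[0,T]}e^{-\rho t}f_t\frac{X_t^{1-\zeta}}{1-\zeta}\,\nu(dt)-\frac12\int_0^Te^{-\rho t}\alpha_t^2\,dt\bigg].
\]
For every continuous $f\ge0$ this problem is strongly concave, so it has a unique optimal production $X^f$. Set $m^f_t=\E[X^f_t]$. The best response to $m$ is $\Lambda(m):=m^f$ with $f=\theta m^\xi$.

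\begin{definition}
A mean-field game equilibrium (MFGE) is a path $m$ with $\Lambda(m)=m$. We write $N$ for the number of MFGE, possibly infinite.
\end{definition}

\subsection{Existence of oscillating MFGE}
Note that $\theta-\log\theta\ge1$.

\begin{theorem}\label{thm:main}
There are constants $\bar a_0,c,C>0$ and $k_0\in\mathbb N$, depending only on the data, with the following property. Let $\bar a\ge\bar a_0$ and $D,\gamma,\xi>0$. For every integer $k$ with
\begin{equation}\label{eq:range}
k_0\le k\le c\sqrt{\frac{\xi}{\theta-\log\theta}}
\end{equation}
there are two MFGE $m^{k,+},m^{k,-}\in C^2([0,T])$ such that:
\begin{itemize}
\item[(i)] $\pm\dot m^{k,\pm}_T>0$, and $m^{k,\pm}$ has exactly $k$ critical points, all interior and nondegenerate;
\item[(ii)] the distance between consecutive critical points lies in $[c/k,C/k]$, and the absolute change of $\log f$ between them lies in $[c\xi/k^2,C\xi/k^2]$.
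\end{itemize}
In particular, $N\ge 2c\sqrt{\xi/(\theta-\log\theta)}-2k_0$.
\end{theorem}

Substituting the value of $\theta$ gives three regimes.

\begin{corollary}\label{cor}
Fix $\bar a\ge\bar a_0$ and $D>0$.
\begin{itemize}
\item[(i)] If $\gamma=1$, then $\liminf_{\xi\to\infty}N/\sqrt\xi>0$.
\item[(ii)] If $\gamma<1$, then $\liminf_{\xi\to\infty}N\ge2c|\log\gamma|^{-1/2}-2k_0$.
\item[(iii)] If $\gamma>1$ and $\xi=1/\log\gamma$, then $N\ge c_D(\log\gamma)^{-1/2}-2k_0$, where $c_D>0$ depends only on $D$ and the data.
\end{itemize}
\end{corollary}

The relation between frequency and amplitude in Theorem \ref{thm:main} is extremal up to constants. Call $[t_1,t_3]$ a \emph{slump of depth $L>0$} if $f_{t_2}\le e^{-L}\min\{f_{t_1},f_{t_3}\}$ for some $t_2\in(t_1,t_3)$.

\begin{theorem}\label{thm:speed}
For any values of the parameters, if an MFGE has $n\geq1$ slumps of depth $L$ with disjoint interiors, then
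\[
L\le\frac{(\rho+2\delta+\zeta\sigma^2)^2\,T^2}{32}\cdot\frac{\xi}{n^2}.
\]
\end{theorem}

\subsection{Order structure and algorithms}
The two schemes of \cite[Section 2.5]{DFFF} are the Banach iteration $m^{n+1}=\Lambda(m^n)$ and fictitious play, $m^{n+1}=(n\,m^n+\Lambda(m^n))/(n+1)$.

\begin{theorem}\label{thm:order}
In Theorem \ref{thm:main}, the constants and the equilibria can be chosen so that the following also holds.
\begin{itemize}
\item[(i)] No two of the equilibria $m^{k,\pm}$ are comparable in the pointwise order.
\item[(ii)] Let $m$ be one of them, and let $m^1\ge m$ be continuous with $m^1_T>m_T$. Under either scheme, $(m^n_T)^\xi\ge2\,m_T^\xi$ for all large $n$.
\end{itemize}
\end{theorem}

So an arbitrarily small excess of optimism ends up at least doubling the anticipated terminal price level.

\subsection{Interaction through the geometric mean}
The simulations of \cite{DFFF} use a second notion of equilibrium, in which $m^f_t=\exp\E[\log X^f_t]$ (see \cite[Example 2.8]{DFFF}).

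\begin{theorem}\label{thm:geo}
There is $\sigma_0=\sigma_0(\rho,\delta,\zeta,T)>0$ such that, for $0<\sigma\le\sigma_0$, Theorem \ref{thm:main} and Corollary \ref{cor} also hold for this notion of equilibrium.
\end{theorem}

\section{Reduction to an oscillator}\label{sec:osc}

The cycles have a simple economic source. Firms build capacity ahead of an expected price peak, and that capacity creates the peak. Once the peak has passed, capacity is worth less, investment drops below depreciation, and the price falls. To make this precise, put
\[
\kappa=\sigma^2/2,\qquad G_t=e^{\sigma W_t-(\delta+\kappa)t},\qquad A_+=e^{\delta T}\max_{t\le T}\E[G_t^{-\zeta}],
\]
\[
\beta_-=(\rho+\delta)/2,\qquad \beta_+=\rho+\delta+\zeta\sigma^2,\qquad B_+=(\beta_++\delta)^2/4 .
\]
For $K\ge1$ consider the closed convex set
\[
\K_K=\Big\{f\in C([0,T]):\ f\ge0,\ \int f\,d\nu\le K,\ f_T\ge1/K\Big\}.
\]

\begin{lemma}\label{lem:red}
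There are $\bar a_K$ and $M_K$, depending only on $K$ and the data, such that for $\bar a\ge\bar a_K$ and $f\in\K_K$ the growth rate $v^f=\dot m^f/m^f$ satisfies
\begin{equation}\label{eq:ric}
\dot v^f=(\beta^f-v^f)(v^f+\delta)-A^ff,\qquad v^f_T+\delta=\hat A^ff_T .
\end{equation}
Here $\hat A^f$ is a number, $A^f$ and $\beta^f$ are absolutely continuous functions, and:
\begin{itemize}
\item[(a)] $\beta_-\le\beta^f\le\beta_+$, \ $\frac12(m^f)^{-1-\zeta}\le A^f\le A_+$, \ and $A^f_T\le\hat A^f\le A_+$;
\item[(b)] $\int_0^T(|\dot A^f|+|\dot\beta^f|)\,dt\le M_K$;
\item[(c)] $f\mapsto(A^f,\beta^f,\hat A^f)$ is continuous from $\K_K$, with the uniform norm, to $L^1\times L^1\times\R$.
\end{itemize}
\end{lemma}

The coefficients depend on the entire past and future of $f$. Two features of the lemma matter. The constants in (a) do not depend on $K$, and the bound in (b) is unaffected by the height and frequency of the interior peaks of $f$.

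At an equilibrium, $y=\log f$ satisfies $\dot y=\xi v^f$ and $y_0=\log\theta$. We therefore freeze the coefficients, choose a sign $\epsilon=\pm1$ and a number $r>0$, and solve backward in time
\begin{equation}\label{eq:osc}
\dot y=\xi v,\qquad \dot v=(\beta-v)(v+\delta)-Ae^y,\qquad v_T=\epsilon r,\qquad \hat Ae^{y_T}=\delta+\epsilon r .
\end{equation}

\begin{lemma}\label{lem:osc}
Let $A,\beta$ be absolutely continuous, with $\frac18\le A\le A_+$, $\beta_-\le\beta\le\beta_+$ and $\int_0^T(|\dot A|+|\dot\beta|)\,dt\le M$. Let $\hat A\in[\frac18,A_+]$. There are $r_0,\Xi,c_1,C_1>0$, depending only on $M$ and the data, such that if
\begin{equation}\label{eq:r}
r\le r_0\qquad\text{and}\qquad \xi r^2\ge\Xi\,(\theta-\log\theta),
\end{equation}
then \eqref{eq:osc} has a unique solution on $[0,T]$, and:
\begin{itemize}
\item[(i)] $|v|\le v_*:=\frac12\min\{1,\delta,\beta_-,1/T\}$;
\item[(ii)] $(y-\log\theta)\,\dot v<0$ at every zero of $v$;
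\item[(iii)] an interval without zeros of $v$ has length at most $C_1r$. Consecutive zeros are at least $c_1r$ apart, and the absolute change of $y$ between them lies in $[c_1\xi r^2,C_1\xi r^2]$.
\end{itemize}
\end{lemma}

The solution thus makes about $1/r$ turns. Theorem \ref{thm:main} follows from a fixed point argument in the pair $(r,f)$, which tunes the number of turns and makes the coefficients consistent at the same time.

\section{Concluding discussion}\label{sec:concl}

In the isoelastic model the strength parameter sets both the level of the price and its sensitivity to aggregate production. With the level fixed and the cap large enough, a greater sensitivity produces an unbounded number of equilibria. This is compatible with the simulations of \cite{DFFF}: for fixed $\gamma>1$, the range \eqref{eq:range} is empty once $\xi$ is large. We have not computed our constants, and we make no claim about the particular calibration used there.

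Several questions remain. Theorem \ref{thm:speed} limits how fast one equilibrium can oscillate, but we prove no upper bound on $N$. For the geometric mean, small volatility is used only to keep $\beta^f$ bounded away from zero, and we do not know whether it is needed. We have not treated the mean-reverting dynamics of \cite{DFFF}.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary results}
In this subsection and the next, $f\in\K_K$. The constants $c,C,C_n>0$ may change from line to line. They depend only on $K$, the data and the index $n$, and \emph{never on $\bar a$}. Write $h(p)=\min\{p,\bar a\}$ and $G_{t,s}=G_s/G_t$.

Let $V(t,x)$ be the value of the firm's problem started at $(t,x)$, and let $X^{t,x}$ be the optimal production. Under any plan, $X_s=G_{t,s}(x+\int_t^s\alpha_uG_{t,u}^{-1}du)$. The function $V$ is continuous, and concave in $x$. Freezing the optimal plan gives a differentiable function of $x$ that touches $V(t,\cdot)$ from below. Hence $U(t,z):=\partial_xV(t,e^z)$ exists, is continuous, and equals
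\begin{equation}\label{eq:U}
U(t,z)=\E\int_{[t,T]}e^{-\rho(s-t)}f_s\,G_{t,s}\,(X_s^{t,x})^{-\zeta}\,\nu(ds),\qquad x=e^z .
\end{equation}
By the first-order condition and dynamic programming, the optimal plan is $\alpha_s=h(p_s)$, where $p_s=U(s,Z_s)$ and $Z=\log X$. Thus
\[
dZ_s=\tilde g(s,Z_s)\,ds+\sigma\,dW_s,\qquad g:=e^{-z}h(U),\qquad \tilde g:=g-\delta-\kappa .
\]

\begin{lemma}\label{lem:U}
For every $\bar a>0$ we have $0<U\le Ke^{-\zeta z}$ and $0\le-U_z\le\zeta U$. For $z\le0$ we have $-U_z\ge ce^{2z}$. Moreover,
\begin{equation}\label{eq:X}
xG_{t,s}\le X^{t,x}_s\le G_{t,s}\Big(x+Kx^{-\zeta}\int_t^sG_{t,u}^{-1-\zeta}du\Big).
\end{equation}
In particular, $\sup_t\E[e^{n|Z_t|}]\le C_n$ for the process started at $Z_0=0$.
\end{lemma}

\begin{proof}
The lower bound in \eqref{eq:X} is clear. With \eqref{eq:U} and $\E[G_{t,s}^{1-\zeta}]\le1$, it gives $U\le Ke^{-\zeta z}$. Then $\alpha_u\le K(xG_{t,u})^{-\zeta}$, which gives the upper bound in \eqref{eq:X}.

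Let $Z,Z'$ start at time $t$ from $z<z'$, and put $\Delta=Z'-Z$. By concavity of $V$, the function $g$ is nonincreasing in $z$. So $|\Delta|$ is nonincreasing in time, and $0\le\Delta\le z'-z$. By \eqref{eq:U},
\[
e^{-\zeta(z'-z)}U(t,z)\le U(t,z')\le U(t,z).
\]
Hence $U(t,\cdot)$ is locally Lipschitz, with $0\le-U_z\le\zeta U$. It also follows that
\begin{equation}\label{eq:g}
-2d\,g(s,z)\le g(s,z+d)-g(s,z)\le0\qquad(d\ge0).
\end{equation}
Therefore
\[
\Delta_T\ge(z'-z)\exp\Big(-2\int_t^Tg(s,Z_s)\,ds\Big)=(z'-z)\big(xG_{t,T}/X_T^{t,x}\big)^2 .
\]
In $U(t,z)-U(t,z')$ keep only the contribution of the mass at $T$, and let $z'\downarrow z$. This gives
\[
-U_z(t,z)\ge\zeta e^{-\rho T}f_T\,x^2\,\E\big[G_{t,T}^3(X_T^{t,x})^{-2-\zeta}\big].
\]
For $x\le1$ we have $X^{t,x}\le X^{t,1}$, so the expectation is at least $c$ by \eqref{eq:X}.
\end{proof}

Put $\psi_t=1+f_t+\int_0^T|t-s|^{-3/4}f_s\,ds$. This function is bounded, and $\int_0^T\psi\,dt\le C$.

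\begin{lemma}\label{lem:reg}
For every $\bar a>0$, the function $U$ is of class $C^{1,2}$ and solves
\begin{equation}\label{eq:pde}
\partial_tU+\kappa U_{zz}+\Phi+fe^{-\zeta z}=0,\qquad \Phi:=(g-\delta+\kappa)U_z-(\rho+\delta)U .
\end{equation}
In the sense of weak derivatives,
\[
|U_{zz}|\le Ce^{C|z|},\qquad |\partial_tU|+|\partial_tU_z|+|U_{zzz}|\le C\psi_te^{C|z|}.
\]
If $Z_0=0$, the law of $Z_t$ has a density $\mu(t,\cdot)$ on $(-\infty,0)$. For all $n$ and $z\le-1$,
\[
\mu+|\mu_z|\le C_ne^{-n|z|},\qquad|\partial_t\mu|\le C_n\psi_te^{-n|z|}.
\]
\end{lemma}

\begin{proof}
For $\ell\in\{0,\frac12,1,\dots,\frac52\}$ and $n\in\R$, let
\[
\|\varphi\|_{\ell,n}=\sup_ze^{-n|z|}\|\varphi\|_{C^\ell([z-1,z+1])},
\]
with $W^{\ell,\infty}$ in place of $C^\ell$ for integer $\ell$. The heat semigroup $S_\tau=e^{\tau\kappa\partial_{zz}}$ is bounded in these norms for $\tau\le T$, and the usual Gaussian kernel estimates give
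\begin{equation}\label{eq:heat}
\|S_\tau\varphi\|_{\ell+3/2,n}\le C_n\tau^{-3/4}\|\varphi\|_{\ell,n},\qquad \ell\in\{0,\tfrac12,1\}.
\end{equation}
Write $\varphi\in\mathcal G^\ell$ if $\sup_t\|\varphi(t)\|_{\ell,C}\le C$. Write $\varphi\in\mathcal D^\ell$ if $\sup_t\|\varphi(t)\|_{\ell,-n}\le C_n$ for every $n$. Lemma \ref{lem:U} gives $U,g\in\mathcal G^1$ and $\Phi\in\mathcal G^0$.

\emph{Step 1: space regularity of $U$.} Change measure with the density $e^{\delta(T-t)}G_{t,T}$. Then $Z$ has drift $g-\delta+\kappa$, and \eqref{eq:U} is the Feynman--Kac formula for \eqref{eq:pde}, read as a linear equation with given $g$. Since $g$ is continuous and locally Lipschitz in $z$, the function $U$ is a local strong solution. As $U$ and $\Phi$ grow at most exponentially, Duhamel's formula applies:
\begin{equation}\label{eq:duh}
U(t)=F_te^{-\zeta z}+\int_0^{T-t}S_\tau\Phi(t+\tau)\,d\tau,\qquad F_t=\int_{[t,T]}e^{\kappa\zeta^2(s-t)}f_s\,\nu(ds).
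\end{equation}
Here $F\le C$ and $|\dot F|\le C(1+f)$. Three applications of \eqref{eq:heat} give, in turn,
\[
U\in\mathcal G^{3/2},\quad\Phi\in\mathcal G^{1/2},\quad U\in\mathcal G^2,\quad\Phi\in\mathcal G^1,\quad U\in\mathcal G^{5/2}.
\]
By interpolation $U_z$ and $U_{zz}$ are continuous. By \eqref{eq:pde}, $U\in C^{1,2}$ and $\|\partial_tU(t)\|_{1/2,C}\le C(1+f_t)$.

\emph{Step 2: time regularity of $U_z$.} If $H'=h$, then $gU_z=\partial_z(e^{-z}H(U))+e^{-z}H(U)$. Hence, in distributions,
\[
\partial_t\Phi=\partial_z\big[(g-\delta+\kappa)\partial_tU\big]+(g-\rho-\delta)\partial_tU .
\]
Differentiating \eqref{eq:duh} gives
\[
\partial_tU(t)=\dot F_te^{-\zeta z}-S_{T-t}\Phi(T)+\int_t^TS_{s-t}\,\partial_s\Phi(s)\,ds .
\]
By Step 1 and \eqref{eq:heat} with $\ell=\frac12$, we get $\|\partial_tU(t)\|_{1,C}\le C\psi_t$. Differentiating \eqref{eq:pde} in $z$ then bounds $U_{zzz}$.

\emph{Step 3: the density.} Let $\mu(t)$ denote the law of $Z_t$. Call a smooth function $\chi$ a cutoff if it equals $1$ near $-\infty$ and its support lies in $(-\infty,0)$. Since $\chi(Z_0)=0$, It\^o's formula gives
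\begin{equation}\label{eq:mu}
\chi\mu(t)=\int_0^tS_{t-s}\big[\partial_z(\varphi_1\mu)+\varphi_2\mu\big](s)\,ds,
\end{equation}
where $\varphi_1=-2\kappa\chi'-\chi\tilde g$ and $\varphi_2=\kappa\chi''+\chi'\tilde g$. These functions belong to $\mathcal G^1$, vanish outside the support of $\chi$, and satisfy $|\partial_t\varphi_i|\le C(1+f_t)e^{C|z|}$.

We bootstrap for all cutoffs at once, using on the right side of \eqref{eq:mu} a cutoff equal to $1$ on the support of $\chi$. The measures $\mu(t)$ have uniformly bounded exponential moments of every order. With any exponential weight, $S_\tau$ and $\partial_zS_\tau$ map measures to $L^2$, and $L^2$ to $L^\infty$, with norm $O(\tau^{-3/4})$. Two uses of \eqref{eq:mu} therefore give $\chi\mu\in\mathcal D^0$. Three more, with \eqref{eq:heat}, give $\chi\mu\in\mathcal D^{1/2}$, $\mathcal D^1$ and $\mathcal D^{3/2}$.

On $z<0$ we have $\partial_t\mu=\partial_zj$, where $j=\kappa\mu_z-\tilde g\mu$ and $\chi j\in\mathcal D^{1/2}$. Thus
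\[
\partial_t(\varphi_i\mu)=(\partial_t\varphi_i)\mu-(\partial_z\varphi_i)j+\partial_z(\varphi_ij).
\]
Differentiate \eqref{eq:mu} in time, letting the derivative fall on $\varphi_i\mu$. There is no boundary term, because $\varphi_i\mu$ vanishes at time $0$. Each resulting term has either at most one $z$-derivative on a function in $(1+f_s)\mathcal D^0$, or at most two on a function in $\mathcal D^{1/2}$. So \eqref{eq:heat} gives $\|\partial_t(\chi\mu)(t)\|_{0,-n}\le C_n\psi_t$.
\end{proof}

The next lemma is a quantitative form of the monotonicity in \cite[Lemma 2.12]{DFFF}.

\begin{lemma}\label{lem:comp}
Let $f\le f'$ belong to $\K_K$. Then $m^f\le m^{f'}$, and $m^f_T=m^{f'}_T$ implies $m^f=m^{f'}$. If $\bar a$ exceeds a constant depending only on $K$ and the data, then
\[
m^{f'}_T-m^f_T\ge c\,(f'_T-f_T).
\]
\end{lemma}

\begin{proof}
Primes refer to $f'$. Let $w=U'-U$. Then $(g'-g)U_z=-\lambda w$ for a function $\lambda$ with $0\le\lambda\le Ke^{-(1+\zeta)z}$. Subtracting the two equations \eqref{eq:pde} and applying the Feynman--Kac formula gives
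\[
w(t,z)=\E\int_{[t,T]}e^{-\int_t^s(\rho+\lambda(u,Z'_u))du}\,(f'_s-f_s)\,G_{t,s}\,e^{-\zeta Z'_s}\,\nu(ds)\ \ge0,
\]
where $Z'_t=z$. So $g'\ge g$. Now start $Z$ and $Z'$ from $0$ at time $0$. By comparison, $\Delta=Z'-Z\ge0$, and by \eqref{eq:g},
\begin{equation}\label{eq:Delta}
\dot\Delta_t\ge(g'-g)(t,Z'_t)-2g(t,Z_t)\Delta_t .
\end{equation}
Hence $\Delta_T=0$ forces $\Delta\equiv0$. This proves the first two claims.

By \eqref{eq:X}, there is $C_2$ such that $|Z|,|Z'|\le C_2$ on the event $\Omega_1=\{\sup_{t\le T}|W_t|\le1\}$. Restricting the expectation defining $w$ to $\{\sup_{s\in[t,T]}|W_s-W_t|\le1\}$ gives $w\ge c(f'_T-f_T)$ for $|z|\le C_2$. If $\bar a\ge Ke^{C_2}$, the cap does not bind for these $z$, so $g'-g=e^{-z}w$ there. Then \eqref{eq:Delta} gives $X'_T-X_T\ge c(f'_T-f_T)$ on $\Omega_1$. Taking expectations proves the last claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:red}}\label{sec:pfred}
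We drop the superscript $f$. Let $q_t=\E[h(p_t)]$ be mean investment, so that $\dot m=q-\delta m$.

\emph{Step 1: the equation.} Let $\mathcal L=\kappa\partial_{zz}+\tilde g\,\partial_z$ and $\Theta=(\rho+\delta)U-\sigma^2U_z$. By \eqref{eq:pde} and Lemma \ref{lem:U},
\begin{equation}\label{eq:Theta}
(\partial_t+\mathcal L)U=\Theta-fe^{-\zeta z},\qquad(\rho+\delta)U\le\Theta\le\beta_+U .
\end{equation}
Take $\bar a\ge Ke^2$. The cap binds to the left of
\[
z_*(t):=\sup\{z:U(t,z)>\bar a\}\le-\zeta^{-1}\log(\bar a/K)\le-2,
\]
where $\sup\emptyset=-\infty$. Since $U_z<0$ for $z\le0$, and $Z_t$ has a density on $z<0$, we have $\mathbb P(p_t=\bar a)=0$. Define
\[
R_0=\int_{-\infty}^{z_*}(U-\bar a)\mu\,dz,\qquad R_1=\int_{-\infty}^{z_*}e^{-\zeta z}\mu\,dz,
\]
\[
R_2=\int_{-\infty}^{z_*}\Theta\mu\,dz,\qquad R_3=\kappa\,(|U_z|\mu)(t,z_*),
\]
all equal to zero when $z_*=-\infty$. Then $q=\E[p]-R_0$. It\^o's formula gives
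\[
\tfrac d{dt}\E[p_t]=\E[\Theta(t,Z_t)]-f_t\,\E[X_t^{-\zeta}].
\]
Using $\partial_t\mu=\partial_z(\kappa\mu_z-\tilde g\mu)$ and integrating by parts twice,
\[
\dot R_0=\int_{-\infty}^{z_*}(\partial_t+\mathcal L)U\;\mu\,dz+R_3=R_2-fR_1+R_3 .
\]
Therefore $\dot q=\mathfrak b-\mathfrak af$, where
\[
\mathfrak a=\E[X^{-\zeta}]-R_1=\E[X^{-\zeta}\mathbf 1_{\{p<\bar a\}}],\qquad
\mathfrak b=\E[\Theta]-R_2-R_3=\E[\Theta\mathbf 1_{\{p<\bar a\}}]-R_3 .
\]
Since $v=q/m-\delta$, equation \eqref{eq:ric} holds with $\beta=\mathfrak b/q$, $A=\mathfrak a/m$ and $\hat A=q_T/(m_Tf_T)$.

\emph{Step 2: proof of (a).} By \eqref{eq:Theta} and $R_3\ge0$, we have $\mathfrak b\le\beta_+q$. Since $p_T=f_TX_T^{-\zeta}$, we have $f_T\mathfrak a_T\le q_T\le f_T\E[X_T^{-\zeta}]$. Together with $X\ge G$, this proves the upper bounds in (a) and $A_T\le\hat A$.

By \eqref{eq:U}, \eqref{eq:X} and $f_T\ge1/K$, the quantities $\E[p_t]$, $\E[X_t^{-\zeta}]$ and $m_t$ lie in $[c,C]$. By Lemma \ref{lem:reg}, $R_0,\dots,R_3\to0$ as $\bar a\to\infty$, uniformly in $t$ and $f\in\K_K$. So for $\bar a\geq\bar a_K$, with $\bar a_K$ large,
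\[
q\ge c,\qquad\mathfrak b\ge\beta_-\E[p]\ge\beta_-q,\qquad\mathfrak a\ge\tfrac12\E[X^{-\zeta}]\ge\tfrac12m^{-\zeta}.
\]
The last inequality is Jensen's.

\emph{Step 3: proof of (b).} Lemma \ref{lem:reg} gives $|(\partial_t+\mathcal L)\Theta|\le C\psi_te^{C|z|}$. By the It\^o--Krylov formula, $\E[\Theta(t,Z_t)]$ is absolutely continuous with derivative bounded by $C\psi_t$. The same holds for $\E[X_t^{-\zeta}]$.

Since $U$ is continuous, and strictly decreasing for $z\le0$, the map $z_*:[0,T]\to[-\infty,-2]$ is continuous. On the relatively open set $O=\{z_*>-\infty\}$, the implicit function theorem and the bound $|U_z|\ge ce^{2z}$ give
\[
|\dot z_*|=|\partial_tU|/|U_z|\le C\psi_te^{C|z_*|}.
\]
The bounds on $\mu$, $\mu_z$ and $\partial_t\mu$ absorb every such exponential factor. Hence $R_1,R_2,R_3$ are locally Lipschitz on $O$, with $|\dot R_i|\le C\psi_t$. They are continuous on $[0,T]$ and vanish outside $O$, so they are absolutely continuous with the same bound.

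Thus $|\dot{\mathfrak a}|+|\dot{\mathfrak b}|+|\dot q|+|\dot m|\le C\psi$. As $q,m\ge c$ and $\int_0^T\psi\,dt\le C$, claim (b) follows.

\emph{Step 4: proof of (c).} Let $f^n\to f$ uniformly in $\K_K$. Adding the two optimality inequalities and using strong concavity gives
\[
\E\int_0^T|\alpha^{f^n}_t-\alpha^f_t|^2dt\le C\sup|f^n-f|.
\]
So, for each $t$, the variable $X_t$ converges in probability, and by \eqref{eq:X} all its powers converge in $L^2$. The variable $p_t$ is the conditional expectation of the integral in \eqref{eq:U}, so it converges in $L^1$. Since $\mathbb P(p_t=\bar a)=0$, the functions $m,q,\mathfrak a$ converge pointwise and boundedly. Then $\mathfrak b=\dot q+\mathfrak af$ converges in distributions. It is bounded in $BV$ by Step 3, so it converges in $L^1$. This proves (c). \qed

\subsection{Proof of Lemma \ref{lem:osc}}
Constants now depend only on $M$ and the data. We take $r_0<v_*$ and $\Xi\ge1$. Let $\phi(y)=e^y-y$. This function is convex, $\phi\ge1$, $e^y+|y|\le3\phi(y)$, and $\phi(\log\theta)=\theta-\log\theta$.

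\emph{Proof of (i).} For a large constant $C_0$, the energy
\[
\mathcal E=\tfrac12\xi v^2+Ae^y-\delta\beta y+C_0
\]
lies between two positive multiples of $\xi v^2+\phi(y)$. By \eqref{eq:osc},
\[
\dot{\mathcal E}=\xi v^2(\beta-\delta-v)+\dot Ae^y-\delta\dot\beta y .
\]
So $|\dot{\mathcal E}|\le C(1+|\dot A|+|\dot\beta|)\mathcal E$ as long as $|v|\le v_*$. The value $y_T$ is bounded and $\xi r^2\ge1$. Gronwall's lemma, run backward from $T$, gives
\begin{equation}\label{eq:en}
c\,\xi r^2\le\xi v^2+\phi(y)\le C\,\xi r^2 .
\end{equation}
In particular $y$ stays bounded and $|v|\le Cr$. If $Cr_0<v_*$, the solution extends to $[0,T]$, and (i) and \eqref{eq:en} hold throughout.

\emph{Proof of (ii).} By (i), we have $B_-\le(\beta-v)(v+\delta)\le B_+$, where $B_-=\beta_-\delta/4$. Fix constants $y_-<0<y_+$ with $A_+e^{y_-}\le B_-/2$ and $e^{y_+}\ge16B_+$. Then
\begin{equation}\label{eq:force}
\dot v\ge B_-/2\quad\text{if }y\le y_-,\qquad\dot v\le-B_+\quad\text{if }y\ge y_+ .
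\end{equation}
Let $I$ be the smallest interval containing $y_-$, $y_+$ and $\log\theta$. By convexity, $\phi\le C(\theta-\log\theta)$ on $I$. For $\Xi$ large, \eqref{eq:r} and \eqref{eq:en} give
\begin{equation}\label{eq:fast}
|v|\ge cr\qquad\text{whenever }y\in I .
\end{equation}
So $y\notin I$ at a zero of $v$, and \eqref{eq:force} gives (ii).

\emph{Proof of (iii).} On an interval without zeros of $v$, the function $y$ is monotone. It therefore spends a single time interval in each of $(-\infty,y_-]$, $[y_-,y_+]$ and $[y_+,\infty)$. The first and the last of these last at most $Cr$, by \eqref{eq:force} and $|v|\le Cr$. The middle one lasts at most $C/(\xi r)\le Cr$, by \eqref{eq:fast}.

The zeros of $v$ are simple, so they alternate between $y<y_-$ and $y>y_+$. At a zero with $y<y_-$, \eqref{eq:en} gives $1+|y|\ge\phi(y)\ge c\xi r^2$. Also $|y|\le C\xi r^2$ everywhere. For $\Xi$ large, this gives both bounds on the change of $y$. Since $|\dot y|\le C\xi r$, consecutive zeros are at least $c_1r$ apart. \qed

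\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
We choose the constants in the following order. First fix
\begin{equation}\label{eq:K}
K\ge\max\{8(TB_++1)+12\delta,\ 2A_+/\delta\}.
\end{equation}
Then take $\bar a_0\ge\bar a_K$ and $M=M_K$ from Lemma \ref{lem:red}, and $r_0,\Xi$ and $c_1\le C_1$ from Lemma \ref{lem:osc}. For an integer $k$ put
\[
r_1=\frac{T}{3C_1k},\qquad r_2=\frac{2T}{c_1k}.
\]
If $k_0\ge4$ is large and $c$ is small, then \eqref{eq:range} implies \eqref{eq:r} for all $r\in[r_1,r_2]$. Fix such a $k$ and a sign $\epsilon$.

\emph{Step 1: an invariant set.} For $(r,f)\in[r_1,r_2]\times\K_K$, let $(y,v)$ solve \eqref{eq:osc} with the truncated coefficients
\[
A=\max\{A^f,\tfrac18\},\qquad\hat A=\max\{\hat A^f,\tfrac18\},\qquad\beta=\beta^f .
\]
Lemma \ref{lem:osc} applies. The terminal condition gives $\delta/(2A_+)\le e^{y_T}\le12\delta$. Integrating the equation for $v$ gives
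\[
\frac18\int_0^Te^y\,dt\le\int_0^T(\beta-v)(v+\delta)\,dt+v_0-v_T\le TB_++1 .
\]
So $e^y\in\K_K$ by \eqref{eq:K}. Since $|\dot y|\le\xi$, the functions $e^y$ form a relatively compact subset of $C([0,T])$. By Lemma \ref{lem:red}(c) and Gronwall's lemma, $(y,v)$ depends continuously on $(r,f)$ in the uniform norm.

\emph{Step 2: the rotation number.} By Lemma \ref{lem:osc}(ii), the curve $(y-\log\theta,v)$ avoids the origin. Write
\[
y_t-\log\theta=-\epsilon\varrho_t\cos\vartheta_t,\qquad v_t=\epsilon\varrho_t\sin\vartheta_t,
\]
with $\varrho>0$, $\vartheta$ continuous and $\vartheta_T\in(0,\pi)$. The number
\[
\omega(r,f):=\tfrac12-\vartheta_0/\pi
\]
is continuous in $(r,f)$.

At a zero of $v$ we have $\varrho^2\dot\vartheta=-(y-\log\theta)\dot v>0$. So $\vartheta$ crosses multiples of $\pi$ only upward. If $v$ has $n$ zeros in $(0,T)$, it follows that $\vartheta_0\in[-n\pi,(1-n)\pi)$, and hence $|\omega-n|\le\frac12$. Lemma \ref{lem:osc}(iii) gives
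\[
\frac{T}{C_1r}-1\le n\le\frac{T}{c_1r}+1 .
\]
Consequently, for every $f\in\K_K$,
\begin{equation}\label{eq:twist}
\omega(r_1,f)\ge3k-\tfrac32>k,\qquad\omega(r_2,f)\le\tfrac k2+\tfrac32<k .
\end{equation}

\emph{Step 3: a fixed point.} Let $\Pi$ be the projection of $\R$ onto $[r_1,r_2]$. The map
\[
(r,f)\mapsto\big(\Pi(r+\omega(r,f)-k),\ e^y\big)
\]
is continuous, and sends the closed convex set $[r_1,r_2]\times\K_K$ into a compact subset of itself. By Schauder's theorem it has a fixed point $(r,f)$. By \eqref{eq:twist}, $r$ is not an endpoint, so $\omega(r,f)=k$. Then $n=k$ and $\cos\vartheta_0=0$. Thus $f=e^y$, $y_0=\log\theta$ and $v_0\ne0$.

\emph{Step 4: the fixed point is an equilibrium.} Let $d=v-v^f$. By \eqref{eq:ric} and \eqref{eq:osc},
\[
\dot d=(\beta-\delta-v-v^f)\,d-(A-A^f)f,\qquad d_T=(\hat A-\hat A^f)f_T .
\]
Since $A\ge A^f$ and $\hat A\ge\hat A^f$, backward integration gives $d\ge0$. So $v^f\le1/(2T)$ and $m^f\le e^{1/2}<2$. Lemma \ref{lem:red}(a) now gives $A^f\ge\frac18$ and $\hat A^f\ge\frac18$. The truncations are therefore inactive, and $d\equiv0$.

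It follows that $y=\log\theta+\xi\log m^f$, that is, $f=\theta(m^f)^\xi$. Hence $m^{k,\epsilon}:=m^f$ is an MFGE whose growth rate is $v\in C^1$. Claims (i) and (ii) follow from Lemma \ref{lem:osc} and $r\in[r_1,r_2]$, after adjusting $c$ and $C$. By (i), different pairs $(k,\epsilon)$ give different equilibria. \qed

\subsection{Proof of Theorem \ref{thm:speed}}
The price level of an MFGE lies in some $\K_K$, and \eqref{eq:Theta} holds for every $\bar a$. So $p$ is a continuous semimartingale with drift at most $\beta_+p$ and a square-integrable martingale part. Tanaka's formula for the concave function $h$ gives, for $s<t$,
\[
q_t-q_s\le\beta_+\int_s^t\E[p_u\mathbf 1_{\{p_u\le\bar a\}}]\,du\le\beta_+\int_s^tq_u\,du .
\]
Hence $v=q/m-\delta$ satisfies $\dot v\le(\beta_+-v)(v+\delta)\le B_+$ in distributions. So $\log f_t-\frac12\xi B_+t^2$ is concave. On $[t_1,t_3]$, the function $\log f$ therefore lies at most $\xi B_+(t_3-t_1)^2/8$ below its chord. One of the $n$ slumps has length at most $T/n$, which gives $L\le\xi B_+T^2/(8n^2)$. \qed

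\subsection{Proof of Theorem \ref{thm:order}}
Enlarge $\bar a_0$ so that Lemma \ref{lem:comp} applies on $\K_{2K}$, with constant $c_2$. Condition \eqref{eq:range} forces $\xi\ge(k_0/c)^2$. After enlarging $k_0$ we may thus assume $\xi\ge\max\{1,4K/c_2\}$.

Let $m$ be one of the equilibria constructed above, so that $f=\theta m^\xi\in\K_K$ and $m\le2$. Let $m'\ge m$ be such that $f'=\theta(m')^\xi\in\K_{2K}$. By Bernoulli's inequality,
\[
f'_T-f_T\ge\xi f_T\frac{m'_T-m_T}{m_T}\ge\frac{\xi}{2K}(m'_T-m_T).
\]
Lemma \ref{lem:comp} then gives
\begin{equation}\label{eq:exp}
\Lambda(m')_T-m_T\ge2(m'_T-m_T).
\end{equation}
If $m'$ is also one of the constructed equilibria, \eqref{eq:exp} forces $m'_T=m_T$. Then $m'=m$ by Lemma \ref{lem:comp}. This proves (i).

The first claim of Lemma \ref{lem:comp} holds for every $K$ and $\bar a$, so $\Lambda$ is monotone on positive continuous paths. Hence $m^n\ge m$ for all $n$. Put $d_n=m^n_T-m_T$ and $d_*=(2^{1/\xi}-1)m_T$. Applying \eqref{eq:exp} to $m'=\min\{m^n,2^{1/\xi}m\}$ gives
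\[
\Lambda(m^n)_T-m_T\ge2\min\{d_n,d_*\}.
\]
Under either scheme, $d_n<d_*$ therefore implies $d_{n+1}\ge\frac{n+2}{n+1}d_n$, while $d_n\ge d_*$ implies $d_{n+1}\ge d_*$. Since $d_1>0$, we get $d_n\ge d_*$ for all large $n$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:geo}}
Section \ref{sec:pfmain} uses the game only through Lemma \ref{lem:red}, and Lemma \ref{lem:osc} does not depend on the particular values of $\delta,\beta_\pm,A_+$. So it suffices to prove Lemma \ref{lem:red} for $m=\exp\E[Z]$ and one $K$ satisfying \eqref{eq:K}, with the following changes. Take $\sigma\le1$, replace $\delta$ by $\delta+\kappa$ in \eqref{eq:ric}, \eqref{eq:osc}, \eqref{eq:K} and $B_+$, keep $\beta_-$, and set
\[
\beta_+=\rho+\delta+3,\qquad A_+=\max_{t\le T}\E[G_t^{-1-\zeta}].
\]
One value of $K$ satisfies \eqref{eq:K} for all $\sigma\le1$, and we fix it.

Let $Q_t=\E[g(t,Z_t)]$, so that $v+\delta+\kappa=Q$ and
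\[
Q=\E[e^{-Z}U]-\int_{-\infty}^{z_*}e^{-z}(U-\bar a)\mu\,dz .
\]
Put $\Theta_1=e^{-z}(\Theta-\sigma^2U_z)$. For $b\in\{0,\bar a\}$,
\[
(\partial_t+\mathcal L)\big[e^{-z}(U-b)\big]=\Theta_1-fe^{-(1+\zeta)z}+(2\kappa+\delta-g)\,e^{-z}(U-b).
\]
The computation in Step 1 of Section \ref{sec:pfred} now gives $\dot v=(\beta-v)Q-Af$, where
\[
A=\E[X^{-1-\zeta}\mathbf 1_{\{p<\bar a\}}],\qquad
\beta=\kappa+\frac{\E[\Theta_1\mathbf 1_{\{p<\bar a\}}]-\operatorname{Var}g(t,Z_t)-e^{-z_*}R_3}{Q}.
\]
We set $\hat A=Q_T/f_T$. Where the cap does not bind, $(\rho+\delta)g\le\Theta_1\le(\rho+\delta+2)g$. Together with $X\geq G$, this gives the upper bounds in (a) and $A_T\le\hat A$, as before.

To bound the variance, let $\dot{\bar z}=\tilde g(t,\bar z)$ with $\bar z_0=0$. This path is bounded, since $0\le g\le Ke^{-(1+\zeta)z}$. Put $W^*=\sup_{t\le T}|W_t|$. As $g$ is nonincreasing in $z$, the quantity $|Z-\bar z-\sigma W|$ cannot increase while it exceeds $\sigma W^*$. So $|Z-\bar z|\le2\sigma W^*$. Since $|g_z|\le2Ke^{2|z|}$, we obtain $\operatorname{Var}g(t,Z_t)\le C\sigma^2$. Also $\E[p_t/X_t]\ge c$, by \eqref{eq:U} and \eqref{eq:X}. Both constants are uniform in $\sigma\le1$ and in $\bar a$.

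Choose $\sigma_0\le1$ with $C\sigma_0^2\le c(\rho+\delta)/4$, and fix $\sigma\le\sigma_0$. As $\bar a\to\infty$, the contributions of $z\le z_*$ vanish uniformly. So, for large $\bar a$, we have $Q\geq c/2$, $\beta\ge\beta_-$, and $A\ge\frac12\E[X^{-1-\zeta}]\ge\frac12m^{-1-\zeta}$. This proves (a).

Finally,
\[
\E[g^2]=\E[e^{-2Z}U^2]-\int_{-\infty}^{z_*}e^{-2z}(U^2-\bar a^2)\mu\,dz .
\]
So $A$ and $\beta$ are built from the three kinds of terms treated in Step 3 of Section \ref{sec:pfred}: expectations of polynomials in $U$, $U_z$ and exponentials of $z$, integrals of such functions up to $z_*$, and a boundary term. That step gives (b). Step 4, applied to the identity $(\beta-v)Q=\dot Q+Af$, gives (c). \qed

\begin{thebibliography}{99}

\bibitem{BF} M.~Bardi and M.~Fischer, \emph{On non-uniqueness and uniqueness of solutions in finite-horizon mean field games}, ESAIM Control Optim. Calc. Var., 25 (2019).

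\bibitem{BDH} E.~Bayraktar, Z.~Ding, and H.~Horikawa, \emph{Kinetic mean-field planning via Schr\"odinger bridges: existence, penalization, and consistency bounds}, arXiv:2610.28924 (2026).

\bibitem{BZ} E.~Bayraktar and X.~Zhang, \emph{On non-uniqueness in mean field games}, Proc. Amer. Math. Soc., 148 (2020); arXiv:1908.06207.

\bibitem{CMZ} A.~Capietto, J.~Mawhin, and F.~Zanolin, \emph{A continuation approach to superlinear periodic boundary value problems}, J. Differential Equations, 88 (1990).

\bibitem{Ci} M.~Cirant, \emph{On the existence of oscillating solutions in non-monotone mean-field games}, J. Differential Equations, 266 (2019); arXiv:1711.08047.

\bibitem{DFFF} J.~Dianetti, S.~Federico, G.~Ferrari, and G.~Floccari, \emph{Multiple equilibria in mean-field game models for large oligopolies with strategic complementarities}, arXiv:2401.17034 (2024).

\bibitem{DFFN} J.~Dianetti, G.~Ferrari, M.~Fischer, and M.~Nendel, \emph{Submodular mean field games: existence and approximation of solutions}, Ann. Appl. Probab., 31 (2021); arXiv:1907.10968.

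\bibitem{HL} B.~Hajek and M.~Livesay, \emph{On non-unique solutions in mean field games}, arXiv:1903.05788 (2019).

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006).

\bibitem{Kr} P.~Krugman, \emph{History versus expectations}, Quart. J. Econ., 106 (1991).

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007).

\bibitem{Ma} K.~Matsuyama, \emph{Increasing returns, industrialization, and indeterminacy of equilibrium}, Quart. J. Econ., 106 (1991).

\bibitem{MZ} C.~Mou and J.~Zhang, \emph{Mean field game master equations with anti-monotonicity conditions}, arXiv preprint (2022).

\end{thebibliography}

\end{document}
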